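\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HU}{\mathcal{HU}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\IS}{\mathrm{I}\Sigma_1}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\vdc}{\vdash^{\circ}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{Unfold/fold + lemmas:\\ On the power of transformations of definite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which properties of definite clause programs can be established by
unfold/fold transformation. The system studied consists of Tamaki--Sato unfolding
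and folding, introduction of new (possibly recursive) predicates, addition and
deletion of subsumed clauses and tautologies, and removal of a body atom justified
by a lemma which has itself been proved by transformation. For a well-moded program
and a clause with a well-moded body, the system proves that the clause holds in the
least Herbrand model exactly when primitive recursive arithmetic does. For
arbitrary programs and clauses this fails. We give an exact characterization there
too, by means of term graphs without short cycles. One additional step, saying that
no term is its own proper subterm, closes the gap.

As an application we obtain transformations which preserve correctness and
completeness with respect to an approximate specification, as proposed by Drabent.
For well-moded programs, and well-moded specifications which leave ill-typed atoms
open, they connect any two programs whose conformity with the specification is
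provable in primitive recursive arithmetic. Without the additional step, the
corresponding semantics-preserving transformations fail to connect even some
provably equivalent well-moded programs.
\end{abstract}

\section{Introduction}

This paper deals with two questions about definite clause programs: 1.~what can be
proved by unfolding and folding, and 2.~which programs can be derived when
transformations have to respect only an approximate specification.

The second question comes from Drabent \cite{Dra18}. He constructs the logic of a
SAT solver in several versions, which define different relations. What the versions
share is an \emph{approximate specification}: a set $S_{\it compl}$ of atoms that
must be answers, and a set $S_{\it corr}$ of atoms that may be. He argues that
semantics-preserving transformation is too narrow for such a development, and
proposes transformations which keep a program between the two sets. Such
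transformations are easy to write down if their side conditions may be arbitrary
statements about least Herbrand models. The real issue is whether the side
conditions can be established by transformation too. This leads to the first
question.

Equivalence of programs is not recursively enumerable, so no effective system
derives all equivalences. The most one can ask for is an exact match with a known
theory. We obtain such a match with $\IS$, arithmetic with induction for
existential ($\Sigma_1$) formulae. For the statements considered here, $\IS$ has
the same theorems as primitive recursive arithmetic.

Our transformation system has unfolding, folding, new predicates, subsumption, and
one weak form of goal replacement: a body atom may be removed if a lemma shows it
redundant. Lemmas, called here \emph{laws}, are Horn clauses. A law is proved by
transforming two predicates until their procedures coincide. All the conditions are
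syntactic, and there is no induction rule. Theorem~\ref{th:main} says the following.
\begin{itemize}
\item For a well-moded program, a clause with a well-moded body is a law iff $\IS$
  proves that it holds in the least Herbrand model.
\item In general, a clause is a law iff, for some $k$, $\IS$ proves that it holds
  in the least model over every term graph without cycles of length at most $k$.
\item If one step expressing acyclicity of terms is added, the first equivalence
  holds for all programs and clauses.
\end{itemize}
The original folding of Tamaki and Sato suffices in each case. So folding with
several clauses, or with recursive ones, yields no further laws.
Theorem~\ref{th:approx} then answers the second question, under similar assumptions.

\paragraph{Related work.}
Unfold/fold transformations are due to Burstall and Darlington \cite{BD77} and, for
logic programs, to Tamaki and Sato \cite{TS84}. More liberal folding, controlled by
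weights, was developed in \cite{KF86,RKRR04,PPS07}. Removal of redundant atoms is
known as thinning \cite{BC93}. Proving lemmas by transformation and using them in
further transformations is the unfold/fold proof method of Pettorossi and Proietti
\cite{PP99}, which goes back to Kott \cite{Kott85}. Incompleteness of unfold/fold
has long been known. Zhu \cite{Zhu94} gives a necessary condition for derivability
in the Burstall--Darlington system and bounds the possible gain in efficiency. We
are not aware of an earlier exact characterization of the unfold/fold proof method.
Approximate specifications are treated further in \cite{Dra16,Dra25}, for
verification and program construction.

The closest results belong to proof theory. In Goodstein's equation calculus
\cite{Goo57} a uniqueness rule replaces induction; it deals with total functions
given by primitive recursion. Theories of finitary inductive definitions with
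suitably restricted induction are known to have primitive recursive strength
\cite{Fef89,JS98}. These theories have logic and induction built in. They make
$\IS$ a natural upper bound, and our main task is to show that transformations
reach it. Cyclic proofs have been compared with fragments of arithmetic in
\cite{Das20,HV20}. By \cite{Das20}, cyclic proofs with $\Sigma_1$ formulae yield the
$\Pi_2$ theorems of $\mathrm{I}\Sigma_2$, so they are stronger than the method
studied here. Our model construction combines an idea from completeness proofs for
negation as failure \cite{JLL83} with a saturation argument of the kind used for
conservation theorems \cite{Avi02}.

\paragraph{Preliminaries.}
Terminology follows \cite{Apt97}. As in \cite{Dra18}, definite clauses are called
\emph{rules}, and the rules for a predicate $p$ form \emph{procedure}~$p$. We fix a
finite set $\Sigma$ of function symbols containing $0$, $s$ and the list
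constructors. All rules are written with symbols from $\Sigma$. The Herbrand
universe $\HU$ is built from $\Sigma$ and infinitely many further constants
$c_0,c_1,\ldots$

A program is a finite multiset of rules, together with a finite set of predicates,
some of which may have no rules. Rules are identified up to renaming of variables
and the order of body atoms. An \emph{extension} of $P$ is obtained by adding new
predicates and arbitrary rules for them. A rule $C$ \emph{subsumes} $C'$ if some
instance of $C$ has the head of $C'$ and has only body atoms that occur in the body
of $C'$. A \emph{tautology} is a rule whose head occurs in its body. The
\emph{resolvents} of $H\gets K,A$ on the atom $A$, using a program $Q$, are the
rules $(H\gets K,G)\theta$, one for each rule $H'\gets G$ of $Q$ (renamed apart)
such that $A$ and $H'$ have an mgu $\theta$.

For a $\Sigma$-algebra $\A$, the least model $\M_P^{\A}$ consists of the atoms over
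$\A$ that have a finite proof tree built from instances of rules of $P$. We write
$\M_P$ when $\A=\HU$. Clark's equality theory CET says that the function symbols of
$\Sigma$ are injective and have disjoint ranges, and that $X\ne t$ for each term $t$
properly containing $X$. The \emph{completion} of a program consists of CET, the
rules, and axioms saying that each true atom is the head of a rule instance with a
true body \cite{Cla78}. Procedure $\pr{nat}$ is always
$\pr{nat}(0)$; \ $\pr{nat}(s(X))\gets\pr{nat}(X)$.

Let each argument position be declared input or output. A rule is
\emph{well-moded} if, for some order of its body, (i)~each variable in an input
position of a body atom occurs in an input position of the head or in an output
position of an earlier body atom, and (ii)~each variable in an output position of
the head occurs in an input position of the head or in an output position of the
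body. A conjunction is well-moded if it is the body of a well-moded rule with a
nullary head.

We use standard facts about $\IS$ \cite{HP93,Par70}. It proves the totality and the
defining equations of the primitive recursive functions, and codes finite sets and
trees. In it, $\Sigma_1$ formulae are closed under bounded quantification. Its
$\Pi_2$ theorems are those of primitive recursive arithmetic, and its provably total
computable functions are primitive recursive. Statements about programs are
formalized in the usual way.

\paragraph{Outline of the paper.}
Section~\ref{sec:notions} defines the transformations and states the main theorem.
Section~\ref{sec:approx} applies it to approximate specifications.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove its two directions.
Section~\ref{sec:concl} discusses the scope of the results.

\section{Transformations and laws}
\label{sec:notions}

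\subsection{The notions}

\paragraph{Rounds.}
Unrestricted folding may lose answers. We prevent this by weights, as in
\cite{KF86,RKRR04,PPS07}.

\begin{definition}
A \textbf{round} is a sequence $Q_0,\ldots,Q_n$ of programs whose rules carry
integer weights, positive in $Q_0$ and in $Q_n$. Each $Q_{i+1}$ is obtained from
$Q_i$ in one of two ways.
\begin{description}
\item[Unfolding.] A rule is replaced by its resolvents on one body atom, using
  $Q_i$. The weight of a resolvent is the sum of the weights of its two parents.
\item[Folding.] Rules $R_1,\ldots,R_m$ ($m>0$) are replaced by a rule $R$ whose
  resolvents on some body atom, using $Q_0$, are exactly $R_1,\ldots,R_m$. If $R_j$
  has weight $\gamma_j$ and corresponds to a rule of $Q_0$ of weight $\delta_j$,
  then $R$ gets weight $\min_j(\gamma_j-\delta_j)$.
\end{description}
\end{definition}

A \emph{definition} is a rule $d(\bar X)\gets G$ which is the only rule for $d$,
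where $\bar X$ are distinct variables. A round is \textbf{basic} if it changes only
some definitions, whose bodies do not depend on the predicates they define. It
first unfolds each of them at least once, and then folds the results using these
definitions. This is the scheme of \cite{TS84}. Weights need no attention in a basic
round: give the definitions weight~1, and the other rules a weight exceeding the
number of foldings.

\paragraph{Transformation sequences.}
Predicates $l,r$ are \textbf{twins} in a program if there is an arity-preserving map
$\rho$ from a set $F\ni l$ of predicates to predicates, with $\rho(l)=r$, which has
the following property. For each $p\in F$, replacing every $q\in F$ by $\rho(q)$ in
procedure $p$ gives procedure $\rho(p)$.

\begin{definition}
Transformation sequences and laws are defined by simultaneous induction. In a
\textbf{transformation sequence} $P_0,\ldots,P_n$, each $P_{i+1}$ is obtained from
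$P_i$ by
\begin{enumerate}
\item[T1.] an extension, or
\item[T2.] a round, or
\item[T3.] adding or deleting a rule which is a tautology or is subsumed by another
  rule, or
\item[T4.] replacing $H\gets K,A$ by $H\gets K$, where $A\gets K$ is subsumed by a
  law of some $P_j$, $j\le i$.
\end{enumerate}
Let $C$ be a rule $A\gets G$ over the predicates of $P$, with variables $\bar X$. It
is a \textbf{law} of $P$, written $P\vdash C$, if a transformation sequence leads from
\[
  P\cup\{\, l(\bar X)\gets G,\quad r(\bar X)\gets G'\,\}
\]
to a program in which $l$ and $r$ are twins. Here $l,r$ are new, and $G'$ is either
$A$ or the conjunction $G,A$.
\end{definition}

We also consider one more step. Let procedure $\pr{sub}$ consist of the facts
$\pr{sub}(X_i,f(X_1,\ldots,X_n))$, for $f\in\Sigma$ and $1\le i\le n$, and of the
rule $\pr{sub}(X,Z)\gets\pr{sub}(X,Y),\pr{sub}(Y,Z)$.
\begin{enumerate}
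\item[T5.] In a program with this procedure, delete a rule with a body atom
  $\pr{sub}(t,t)$.
\end{enumerate}
We write $P\vdc C$ if $C$ is a law when T5 is allowed, also in proofs of auxiliary
laws.

\paragraph{Term graphs.}
A \emph{table} $\Gamma$ consists of \emph{nodes} $c_0,\ldots,c_{n-1}$ and a finite
set of equations $c_i=f(c_{j_1},\ldots,c_{j_m})$ with $f\in\Sigma$. Such an equation
gives edges from $c_i$ to $c_{j_1},\ldots,c_{j_m}$. The table is a \textbf{term
graph} if no two equations have the same left side or the same right side. Its
\emph{girth} is the length of a shortest directed cycle, or $\infty$.

A term graph $\Gamma$ determines an algebra $\HU_\Gamma$. Its elements are the
ground terms over $\Sigma$ and the nodes that contain no right side of an equation.
The operation $f$ maps $\bar t$ to $c_i$ if $c_i=f(\bar t)$ is an equation, and to
the term $f(\bar t)$ otherwise. The operations are injective and have disjoint
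ranges. Arguments of a node are nodes, and arguments of any other element are
smaller terms. So if the girth exceeds $k$, then $\HU_\Gamma$ satisfies each axiom
$X\ne t$ of CET in which $X$ occurs in $t$ at depth at most $k$. All this is
provable in $\IS$.

For a program $P$ and a rule $C$ we consider the $\Pi_2$ sentences
\[
\begin{array}{ll}
\Val(P,C): & \M_P\models C,\\[2pt]
\Val_k(P,C): & \M_P^{\HU_\Gamma}\models C
   \text{ for each term graph $\Gamma$ of girth greater than $k$.}
\end{array}
\]
Provably in $\IS$, $\Val_k$ implies $\Val$. (Consider graphs without equations; a
proof tree contains finitely many constants.)

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let $C$ be a rule over the predicates of a program $P$.
\begin{enumerate}
\item $P\vdash C$ iff $\IS$ proves $\Val_k(P,C)$ for some $k$.
\item $P\vdc C$ iff $\IS$ proves $\Val(P,C)$.
\item If $P$ and the body of $C$ are well-moded (under the same declaration), then
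  $P\vdash C$ iff $\IS$ proves $\Val(P,C)$.
\end{enumerate}
The three equivalences remain true if only basic rounds are allowed.
\end{theorem}

\paragraph{Long cycles.}
The assumption in part 3 cannot be dropped. Consider
\begin{equation}\label{eq:lt}
  \pr{lt}(X,s(X)). \qquad\qquad \pr{lt}(X,s(Y))\gets\pr{lt}(X,Y).
\end{equation}
and a predicate $\pr{false}$ without rules. $\IS$ proves that
$\pr{false}\gets\pr{lt}(X,X)$ holds in the least Herbrand model, as $\pr{lt}(t,u)$
implies that $t$ is a smaller term than $u$. But the term graph
\begin{equation}\label{eq:cycle}
  c_1=s(c_0),\quad\ldots,\quad c_k=s(c_{k-1}),\quad c_0=s(c_k)
\end{equation}
has girth $k+1$, and $\pr{lt}(c_0,c_0)$ has a proof tree over it. By part~1 the rule
is not a law, whatever predicates and auxiliary laws are introduced. On the other
hand $\pr{false}\gets\pr{nat}(X),\pr{lt}(X,X)$ is a law by part~3 (take the position
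of $\pr{nat}$ as output, and those of $\pr{lt}$ as input).

\section{Transformations and approximate specifications}
\label{sec:approx}

We apply Theorem~\ref{th:main} before proving it. In this section a program has a
main predicate $p$ which occurs in no rule body. This can always be arranged by
adding one rule. Programs are compared up to the names of their other predicates.

A specification is given by a program $S$ with predicates $\pr{dom}$, $\pr{must}$,
$\pr{may}$ of the arity of $p$. The predicates of $S$ are kept distinct from those of
the programs being developed. Put
\[
\begin{array}{l}
S_{\it compl}=\{\,p(\bar t)\mid \pr{dom}(\bar t)\in\M_S\text{ and }\pr{must}(\bar t)\in\M_S\,\},\\[2pt]
S_{\it corr}=\{\,p(\bar t)\mid \pr{dom}(\bar t)\notin\M_S\text{ or }\pr{may}(\bar t)\in\M_S\,\}.
\end{array}
\]
So $\pr{dom}$ describes the well-typed arguments, and nothing is required of the
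others. Following \cite{Dra18}, we call $P$ \emph{fully correct} if the set of
$p$-atoms of $\M_P$ contains $S_{\it compl}$ and is contained in $S_{\it corr}$.

\begin{definition}
An \textbf{approximate development} is a sequence of programs with main predicate
$p$, each obtained from its predecessor $P$ by
\begin{enumerate}
\item[D1.] a transformation sequence, or undoing an extension, or
\item[D2.] adding a rule $p(\bar t)\gets G$ such that
  $S\cup P\vdash \pr{may}(\bar t)\gets\pr{dom}(\bar t),G$, or
\item[D3.] deleting a rule $p(\bar t)\gets G$ such that, for the remaining program
  $P'$,
  \[S\cup P'\vdash p(\bar t)\gets\pr{dom}(\bar t),\pr{must}(\bar t),G.\]
\end{enumerate}
An \textbf{exact development} uses D1, and adding or deleting a rule for $p$ which
is a law of the program formed by the other rules.
\end{definition}

Steps D2 and D3 may change the relation defined by $p$. The first adds only
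permitted answers, and the second removes no required one.

\begin{theorem}\label{th:approx}
Let $P,Q$ be programs with main predicate $p$.
\begin{enumerate}
\item Let $S,P,Q$ be well-moded, with all positions of $\pr{dom}$ output and all
  positions of $\pr{must}$ and $p$ input. Assume that $\IS$ proves $P$ fully
  correct. Then an approximate development leads from $P$ to $Q$ iff $\IS$ proves
  $Q$ fully correct. If T5 is allowed, the assumptions about modes are unnecessary.
\item If T5 is allowed, an exact development leads from $P$ to $Q$ iff $\IS$ proves
  that $\M_P$ and $\M_Q$ contain the same $p$-atoms.
\item Without T5, part 2 fails even for well-moded programs.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Proposition~\ref{pr:sound} below shows that, provably in $\IS$, D1 preserves the
relation of $p$ and the laws used in D2 and D3 are true. As no rule body depends on
$p$, each step provably preserves full correctness.

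Conversely, let $Q$ be provably fully correct. Extend $P$ by the auxiliary
procedures of $Q$, renamed apart. Add the rules of $Q$ for $p$ by D2, and then delete
the rules of $P$ for $p$ by D3. The rule required by D2 is provably true because $Q$
is correct, and that required by D3 because $Q$ is complete. Under the assumptions
about modes, their bodies and the programs involved are well-moded. So they are laws
by Theorem~\ref{th:main}(3). With T5, use Theorem~\ref{th:main}(2) instead. Finally
drop the auxiliary procedures of $P$.

2. The argument is the same. Each rule added or deleted is provably true in the
least model of the other rules, so Theorem~\ref{th:main}(2) applies.

3. Let $P$ consist of (\ref{eq:lt}) and $p(X)\gets\pr{lt}(X,X)$, and let $Q$ have no
rules. Both are well-moded with all positions input, and $p$ is provably empty in
both. By Proposition~\ref{pr:sound}, an exact development without T5 preserves the
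relation of $p$ over all term graphs of sufficiently large girth. Over
(\ref{eq:cycle}) this relation is nonempty in $P$ and empty in $Q$.
\end{proof}

The two programs of part 3 are connected by an approximate development. Take
$\pr{nat}$ for $\pr{dom}$, and let $\pr{must}$ and $\pr{may}$ be empty.

\paragraph{The SAT solver.}
In \cite{Dra18}, a naive solver $P_1$ is replaced by a program $P_2$ prepared for
watched literals. Their predicates $\pr{sat\_cnf}$ define different relations. Add
$p(X)\gets\pr{sat\_cnf}(X)$ to both. In each of their rules all variables occur in
the head, so both are well-moded with all positions input. Let $\pr{dom}$ generate
the lists of lists of pairs of truth values, and let $\pr{must}$ and $\pr{may}$ be
copies of $\pr{sat\_cnf}$ of $P_1$.

The proofs of \cite{Dra18} show that the two programs agree on $\pr{dom}$. They use
primitive recursive specifications, case analysis, and a primitive recursive level
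mapping which bounds the height of proof trees. So they can be carried out in $\IS$,
and an approximate development leads from $P_1$ to $P_2$.

\section{From transformations to arithmetic}
\label{sec:upper}

The following proposition gives the implications from left to right in
Theorem~\ref{th:main}.

\begin{proposition}\label{pr:sound}
Consider a transformation sequence from $P$ to $P'$, or a proof of a law $C$ of $P$,
not using T5. There is $k$ such that $\IS$ proves the following, for $\A=\HU$ and for
all $\A=\HU_\Gamma$ with $\Gamma$ of girth greater than $k$: the models $\M_P^{\A}$
and $\M_{P'}^{\A}$ agree on the predicates of $P$, respectively
$\M_P^{\A}\models C$. If T5 is used, the same holds for $\A=\HU$.
\end{proposition}

\begin{proof}
The sequence, with the proofs of its laws, attempts finitely many unifications. For
two atoms with the same predicate, CET proves that equality of their arguments is
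equivalent to their idempotent mgu, read as a set of equations, and is false if they
do not unify \cite{Cla78}. Finitely many axioms of CET suffice for all these
unifications. Choose $k$ so that they hold in each $\A$ of the statement. Over such
an $\A$:
\begin{quote}
$(*)$ \ The instances of the resolvents of $H\gets K,A$ are exactly the results of
taking an instance of this rule and replacing its selected atom by the body of a
rule instance with that atom as head.
\end{quote}
We now reason in $\IS$ about a fixed $\A$, and omit it from the notation. We go
through the steps in order, treating each law before it is used. Note that if the
rules of $Q$ are true in $\M_P$, then $\M_Q\subseteq\M_P$. This follows by
$\Sigma_1$-induction over the vertices of a proof tree, listed bottom-up.

Steps T1 and T3 preserve the least model on the old predicates. In T4 the new rule
subsumes the old one, and by the law it is true in the old least model. So T4
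preserves the least model. Over $\HU$, $\pr{sub}(t,u)$ implies that $t$ is smaller
than $u$, so a rule deleted by T5 occurs in no proof tree.

Consider a round $Q_0,\ldots,Q_n$. For a proof tree $\tau$ in $Q_0$, let $w(\tau)$ be
the sum of the weights of its rule instances. For each $i$ we claim:
\begin{enumerate}
\item[(a)] The rules of $Q_i$ are true in $\M_{Q_0}$.
\item[(b)] A primitive recursive function, given a proof tree $\tau$ of an atom $H$
  in $Q_0$, returns an instance $H\gets B_1,\ldots,B_m$ of a rule of $Q_i$, of some
  weight $\gamma$, and proof trees $\tau_j$ of $B_j$ in $Q_0$ with
  $w(\tau)\ge\gamma+\sum_jw(\tau_j)$.
\end{enumerate}
(These are versions of the conditions for correctness and completeness used in
\cite{Dra18}.) Both hold for $i=0$. Unfolding preserves (a). For (b), apply the old
function. If it returns an instance of the unfolded rule, apply it also to the tree
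of the selected atom, and use $(*)$.

Let $R_1,\ldots,R_m$ be folded into $R$, which is $H\gets K,A$. Take an instance of
$R$ with its body in $\M_{Q_0}$. The top step of a proof tree of its atom $A$ gives,
by $(*)$, an instance of some $R_j$ with the same head and a true body. This proves
(a). For (b), suppose that the old function returns an instance of $R_j$. By $(*)$ it
splits into an instance of $R$ and an instance of a rule of $Q_0$ of weight
$\delta_j$. The latter joins some of the returned trees into a tree for $A$. The
total weight of the trees grows by $\delta_j$, and the weight of $R$ is at most
$\gamma_j-\delta_j$. So (b) is preserved.

By (a), $\M_{Q_n}\subseteq\M_{Q_0}$. Conversely, start with a proof tree $\tau$ in
$Q_0$, and repeatedly apply the function of (b) for $Q_n$ to a tree not yet
expanded. Each application lowers the total weight of such trees, as the weights in
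$Q_n$ are positive. After at most $w(\tau)$ applications we have a proof tree in
$Q_n$. This construction and its invariant are primitive recursive, so $\IS$
verifies it.

Finally, let $l,r$ be twins by a map $\rho$ on $F$. Induction over the vertices of a
proof tree shows that $p(\bar a)$ implies $\rho(p)(\bar a)$, simultaneously for all
$p\in F$. The converse is shown in the same way, since each rule for $\rho(p)$ is the
image of a rule for $p$. So $l$ and $r$ define the same relation in the last program
of the sequence, and hence in the first. Thus $G$ implies $G'$, and $C$ is true.
\end{proof}

\paragraph{How many laws are needed.}
The same analysis bounds the speed-ups that can be justified. Let $h_P(A)$ be the
least height of a proof tree of $A\in\M_P$. For a conjunction take the maximum, which
is $0$ for the empty one. Let $\alpha_m$ be the $m$-th row of Ackermann's function:
$\alpha_0(x)=x+1$ and $\alpha_{m+1}(x)=\alpha_m^{x+1}(1)$. Call a function
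\emph{$m$-bounded} if it is majorized by a fixed iterate of $\alpha_m$.

\begin{corollary}\label{cor:bound}
Let a proof of $P\vdc A\gets G$ contain $n$ steps T4, counting those in proofs of
auxiliary laws. There is an $(n+3)$-bounded $f$ such that
$h_P(A\sigma)\le f(h_P(G\sigma))$ for each ground instance with $\M_P\models G\sigma$.
\end{corollary}

\begin{proof}
Go through the proof in the same order as above. We show that after $j$ steps T4,
the laws obtained so far have $(j+3)$-bounded functions, and that heights in
consecutive programs are bounded in terms of each other by such functions. These
functions are closed under composition.

T1, T3 and T5 do not change heights, and twins have equal heights. The proof of (a)
shows that in each rule of a round, $h_{Q_0}$ of the head exceeds $h_{Q_0}$ of the
body by at most a constant. So $h_{Q_0}$ is at most linear in the height at the end
of the round. By (b), the latter is at most exponential in $h_{Q_0}$. Both bounds are
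3-bounded.

T4 does not increase heights. For the other direction, the earlier bounds combine
into an iterate $g$ of $\alpha_{j+3}$ such that
$h_{P_i}(\text{head})\le g(h_{P_i}(\text{body}))$ for all rules of $P_{i+1}$. So an
atom of height $x$ in $P_{i+1}$ has height at most $g^x(1)$ in $P_i$, and this is
$(j+4)$-bounded.
\end{proof}

Take the usual three rules for Ackermann's function $\pr{ack}(M,N,Y)$, with
$\pr{tot}(M,N)\gets\pr{ack}(M,N,Y)$ and $\pr{nat}$. By Theorem~\ref{th:main}(3),
$\pr{tot}(s^m(0),N)\gets\pr{nat}(N)$ is a law for each $m$. For $m\ge2$, a proof tree
for the arguments $m,x+1$ has height at least $\alpha_m(x)$. So proving this law
takes at least $m-3$ steps T4. The true rule
$\pr{tot}(M,N)\gets\pr{nat}(M),\pr{nat}(N)$ is not a law, even with T5.

\section{From arithmetic to transformations}
\label{sec:lower}

We first show that transformations simulate logical consequence, case analysis and
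induction. Next we falsify each rule that is not a law in a structure containing a
model of $\IS$. Finally we transfer proof trees between the structure and its
numbers. Throughout this section only basic rounds are allowed. Everything before
Section~\ref{sec:finish} holds both for $\vdash$ and for $\vdc$.

\subsection{Reasoning by transformation}

\begin{lemma}\label{le:basic}\leavevmode
\begin{enumerate}
\item A law of $P$ is a law of each extension of $P$. If a transformation sequence
  leads from $P$ to $P'$, then each law of $P'$ over the predicates of $P$ is a law
  of $P$.
\item Each rule of $P$ is a law of $P$. So is each rule, over the predicates of $P$,
  which is a logical consequence of laws of $P$.
\item Let $B$ be an atom of $G$. If all resolvents of $A\gets G,B$ on its last atom,
  using $P$, are laws of $P$, then so is $A\gets G$.
\end{enumerate}
\end{lemma}

\begin{proof}
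1. Add the rules of the extension to each program of a sequence, keeping new names
apart. By induction on the nesting of laws, the result is again a transformation
sequence, and twins remain twins. For the second claim, add the rules for $l,r$ in
this way to the sequence from $P$ to $P'$, and continue with the proof of the law.

2. For a rule $A\gets G$ of $P$, unfold $A$ in $r(\bar X)\gets G,A$. The resolvent
with a variant of $A\gets G$ has the instance $r(\bar X)\gets G,G$, so it subsumes
$r(\bar X)\gets G$. Add this rule. It subsumes all the resolvents; delete them. Now
$l$ and $r$ are twins.

Let $A\gets G$ follow from laws. Forward chaining, with the variables treated as
constants, gives atoms $A_1,\ldots,A_m$ such that $A$ occurs in $G,A_1,\ldots,A_m$
and each $A_i\gets G,A_1,\ldots,A_{i-1}$ is subsumed by a law. The rule
$r(\bar X)\gets G,A_1,\ldots,A_m$ is subsumed by $r(\bar X)\gets G,A$. Add it, and
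remove $A_m,\ldots,A_1$ by T4, using part~1. Then delete $r(\bar X)\gets G,A$. Again
$l$ and $r$ are twins.

3. Unfold the displayed $B$ in $l(\bar X)\gets G,B$ and in $r(\bar X)\gets G,B,A$.
By T4 remove the instance of $A$ from each resulting rule for $r$. Then $l,r$ are
twins, so $A\gets G,B$ is a law. Apply part~2.
\end{proof}

The next lemma is the key step. It says that Clark's method for proving correctness
\cite{Cla79} is available inside the system, for specifications defined by
procedures.

\begin{lemma}[induction]\label{le:ind}\leavevmode
\begin{enumerate}
\item Let $F$ be a set of predicates of $P$. Let $\hat p$, for $p\in F$, be distinct
  predicates of $P$ of the corresponding arities, which are not in $F$ and do not
  occur in the rules for $F$. Let $\hat R$ be $R$ with each $p\in F$ replaced by
  $\hat p$. If $\hat R$ is a law of $P$ for each rule $R$ for $F$, then so is
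  $\hat p(\bar X)\gets p(\bar X)$ for each $p\in F$.
\item Let a basic round turn a single definition $d(\bar X)\gets G$ of $P$ into a
  procedure $D$. Let $\hat d\ne d$ be a predicate of $P$ not occurring in $D$. If the
  rules of $D$, with $d$ replaced by $\hat d$, are laws of $P$, then so is
  $\hat d(\bar X)\gets G$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A law $H\gets G$ can be added to the program: add the tautology $H\gets G,H$ and
apply T4. Add all the rules $\hat R$ in this way. Number the rules for the hatted
predicates, old and added. Write rule number $n$ as
\[
  \hat p(\bar t)\gets K,\hat q_1(\bar t_1),\ldots,\hat q_m(\bar t_m),
\]
where $K$ contains no hatted predicate, and let $\underline n=s^n(0)$. Extend the
program by
\[
\begin{array}{ll}
p^*([\underline n,W_1,\ldots,W_m],\bar t)\gets K,q_1^*(W_1,\bar t_1),\ldots,q_m^*(W_m,\bar t_m)
   &\text{for each $n$,}\\[2pt]
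\pr{ok}([\underline n,W_1,\ldots,W_m])\gets\pr{ok}(W_1),\ldots,\pr{ok}(W_m)
   &\text{if rule $n$ is an added one,}\\[2pt]
u_p(\bar X)\gets p^*(W,\bar X),\pr{ok}(W)
   &\text{for $p\in F$,}\\[2pt]
v_p(\bar X)\gets p^*(W,\bar X)
   &\text{for $p\in F$,}
\end{array}
\]
where $W_1,\ldots,W_m$ are new distinct variables. Call the result $P'$. The extra
argument records a proof, and $\pr{ok}$ accepts the records that mention added rules
only.

Perform the following basic round. In the definitions of $u_p$ and $v_p$ unfold the
$p^*$-atom, and in the resulting rules for $u_p$ unfold the $\pr{ok}$-atom. For
$v_p$ we get one rule for each rule for $\hat p$. For $u_p$ we get one for each added
rule for $\hat p$. In these rules $W_i$ occurs only in $q_i^*(W_i,\bar t_i)$ and, for
$u_p$, in $\pr{ok}(W_i)$. So these atoms can be folded into $v_{q_i}(\bar t_i)$,
respectively $u_{q_i}(\bar t_i)$.

After the round, procedure $u_p$ is procedure $p$ with each $q\in F$ replaced by
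$u_q$. Also, procedure $\hat p$ is procedure $v_p$ with each $v_q$ replaced by
$\hat q$. Hence
\[
  u_p(\bar X)\gets p(\bar X) \qquad\text{and}\qquad \hat p(\bar X)\gets v_p(\bar X)
\]
are laws of $P'$: take the head as $G'$, and perform the round. By
Lemma~\ref{le:basic}(3,2), $v_p(\bar X)\gets u_p(\bar X)$ is a law of $P'$ as well.
So $\hat p(\bar X)\gets p(\bar X)$ is a law of $P'$, and of $P$ by
Lemma~\ref{le:basic}(1).

2. Extend $P$ by a copy of $D$ for a new predicate $d'$. The round makes $d$ and $d'$
twins, so $d'(\bar X)\gets d(\bar X)$ is a law of the extension. By part~1 so is
$\hat d(\bar X)\gets d'(\bar X)$. Now use Lemma~\ref{le:basic}(2,1).
\end{proof}

\begin{lemma}\label{le:nat}
Let $\bar Z$ contain the variables of $G$, but not $Y$. If
\[
  w(0,\bar Z)\gets G \qquad\text{and}\qquad w(s(Y),\bar Z)\gets G,\pr{nat}(Y),w(Y,\bar Z)
\]
are laws of $P$, then so is $w(Y,\bar Z)\gets G,\pr{nat}(Y)$.
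\end{lemma}

\begin{proof}
Extend $P$ by $d(Y,\bar Z)\gets G,\pr{nat}(Y)$ and
$\hat d(Y,\bar Z)\gets G,\pr{nat}(Y),w(Y,\bar Z)$. Unfolding $\pr{nat}$ and folding
turns the first definition into $d(0,\bar Z)\gets G$ and
$d(s(Y),\bar Z)\gets d(Y,\bar Z)$. With $\hat d$ in place of $d$ these rules are laws,
by Lemma~\ref{le:basic}. So $\hat d(Y,\bar Z)\gets G,\pr{nat}(Y)$ is a law by
Lemma~\ref{le:ind}(2). By Lemma~\ref{le:basic}, $w(Y,\bar Z)\gets\hat d(Y,\bar Z)$ is
a law, and the claim follows.
\end{proof}

\subsection{Falsifying a rule which is not a law}

Fix a chain $P=P^0,P^1,\ldots$ of extensions such that each extension of each $P^i$
is carried out, with fresh names, at some later stage. Let $P^\omega$ be its union.
From now on a \emph{law} is a law of some $P^i$. By Lemma~\ref{le:basic}(1) it is then
a law of each $P^i$ that has its predicates.

A formula is \emph{positive} if it is built from atoms and equations by
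$\land,\lor,\exists$. Each positive formula $\varphi(\bar X)$ can be expressed by
non-recursive procedures. So $P^\omega$ has infinitely many predicates $q$ such that
$q(\bar X)$ is equivalent to $\varphi(\bar X)$ in all models of its completion.

\begin{definition}
A structure $\MM$ is \textbf{adequate} if it satisfies the completion of $P^\omega$,
all laws, and \emph{positive induction}. The latter means the following, where
$N=\{x\mid\MM\models\pr{nat}(x)\}$ and $\varphi$ is any positive formula with
parameters from $\MM$. If $\varphi(0)$, and $\varphi(x)$ implies $\varphi(s(x))$ for
all $x\in N$, then $\varphi(x)$ for all $x\in N$.
\end{definition}

\begin{lemma}\label{le:model}
A rule true in all adequate structures is a law.
\end{lemma}

\begin{proof}
Assume that $C_0$ is not a law. We construct rules $C_i=(A_i\gets G_i)$, finite sets
$V_i$ of variables containing those of $C_i$, and substitutions $\theta_i$ from $V_i$
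to terms over $V_{i+1}$. We maintain that $C_i$ is not a law, that $G_{i+1}$ contains
$G_i\theta_i$, and that $A_{i+1}\gets A_i\theta_i$ is a law. Stage $i$ handles a task
of one of two kinds.
\begin{enumerate}
\item[(i)] \emph{An atom $B$ over $V_i$.} If $B\gets G_i$ is a law, then
  $A_i\gets G_i,B$ is not. By Lemma~\ref{le:basic}(3) there are a rule $H\gets K$ of
  $P^\omega$, renamed apart from $V_i$, and an mgu $\theta_i$ of $B$ and $H$, such
  that $(A_i\gets G_i,B,K)\theta_i$ is not a law. Take this rule as $C_{i+1}$.
\item[(ii)] \emph{A predicate $q$ and terms $\bar t$ over $V_i$.} Let $\bar Z$ list
  $V_i$, and let $Y$ be new. Choose $w$ whose procedure consists of
  $w(Y,\bar Z)\gets A_i$ and $w(Y,\bar Z)\gets q(Y,\bar t)$. If
  \begin{equation}\label{eq:step}
    w(s(Y),\bar Z)\gets G_i,\pr{nat}(Y),w(Y,\bar Z)
  \end{equation}
  is not a law, take it as $C_{i+1}$, with $\theta_i$ the identity.
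\end{enumerate}
In the remaining cases nothing changes. The substitutions carry terms and tasks to
later stages, and we leave them implicit. There are countably many tasks, so we can
arrange that each is handled infinitely often.

The elements of $\MM$ are the terms over the sets $V_i$, two being identified if they
become equal at some stage. An atom $B$ is true if $B\gets G_i$ is a law at some
stage $i$, and hence at all later stages. CET holds in $\MM$, as it holds at each
stage. The laws, including the rules of $P^\omega$, hold by Lemma~\ref{le:basic}(2).
The rest of the completion holds by (i). Each $G_i$ is true. Each $A_i$ is false,
since otherwise some later $C_j$ would be a consequence of laws. In particular
$\MM\not\models C_0$.

It remains to check positive induction, and it suffices to do so for an atom
$q(\cdot,\bar t)$. Assume its two premises. Take a stage $i$ which handles
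$q,\bar t$ and at which $q(0,\bar t)\gets G_i$ is a law. As $A_i$ is false,
$w(y,\bar Z)$ is equivalent to $q(y,\bar t)$ for each $y$ in $\MM$. If
(\ref{eq:step}) had been taken as $C_{i+1}$, then $Y$ would be an element of $N$ with
$q(Y,\bar t)$ true and $q(s(Y),\bar t)$ false. So (\ref{eq:step}) is a law. So is
$w(0,\bar Z)\gets G_i$. By Lemma~\ref{le:nat}, $w(Y,\bar Z)\gets G_i,\pr{nat}(Y)$ is
a law, hence true in $\MM$. Thus $q(y,\bar t)$ holds for all $y\in N$.
\end{proof}

We can now use Lemma~\ref{le:ind} semantically. Suppose that positive formulae
$\varphi_p$, put in place of the predicates $p\in F$, satisfy the rules for $F$ in all
adequate structures. Then $p(\bar x)$ implies $\varphi_p(\bar x)$ in all of them.
Similarly, if $\varphi$ satisfies in all of them the procedure obtained by a basic
round from $d(\bar X)\gets G$, then $G$ implies $\varphi(\bar X)$.

\subsection{Arithmetic in adequate structures}

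We use the following procedures of $P^\omega$.
\[
\begin{array}{ll}
\pr{plus}(X,0,X). & \pr{plus}(X,s(Y),s(Z))\gets\pr{plus}(X,Y,Z).\\
\pr{times}(X,0,0). & \pr{times}(X,s(Y),Z)\gets\pr{times}(X,Y,U),\pr{plus}(U,X,Z).\\
\pr{at}(0,[X|E],X). & \pr{at}(s(I),[Y|E],X)\gets\pr{at}(I,E,X).
\end{array}
\]
In an adequate structure, each of the three is functional in its last argument.
Indeed, unfolding both atoms of
$d(X,Y,Z,Z')\gets\pr{plus}(X,Y,Z),\pr{plus}(X,Y,Z')$ and folding gives
\[
  d(X,0,X,X).\qquad d(X,s(Y),s(Z),s(Z'))\gets d(X,Y,Z,Z').
\]
The same treatment of $\pr{times}$ and $\pr{at}$ gives, respectively,
\[
\begin{array}{ll}
d(X,0,0,0). & d(X,s(Y),Z,Z')\gets d(X,Y,U,U'),\pr{plus}(U,X,Z),\pr{plus}(U',X,Z').\\
d(0,[X|E],X,X). & d(s(I),[Y|E],Z,Z')\gets d(I,E,Z,Z').
\end{array}
\]
In each case equality of the last two arguments satisfies the procedure; for
$\pr{times}$ this uses the result for $\pr{plus}$. We write $e_i$ for the element
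$x$ with $\pr{at}(i,e,x)$, if it exists.

Below, a property is called positive if one positive formula expresses it in all
adequate structures.

\begin{lemma}\label{le:arith}
Let $\MM$ be adequate, $n\in N$, and $\varphi$ positive, possibly with parameters.
\begin{enumerate}
\item With the operations given by $\pr{plus}$ and $\pr{times}$, $N$ is a model of
  $\IS$. Its $\Sigma_1$ properties are positive, and so is
  $\forall i{<}n\;\varphi(i)$.
\item The set $\{\,i<n\mid\varphi(i)\,\}$ is coded in $N$.
\item If $\forall i{<}n\;\exists x\;\varphi(i,x)$, then there is $e$ in $\MM$ such
  that $e_i$ exists and $\varphi(i,e_i)$ holds for all $i<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By positive induction, $+$ and $\cdot$ are total operations on $N$. By the
completion, $N$ satisfies the axioms of Robinson's arithmetic. The usual inductive
proofs of the commutative semiring identities use only positive induction. Let $x<y$
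mean that $s(z)+x=y$ for some $z\in N$. This relation is transitive, and positive
induction on $y$ gives $x<y\lor x=y\lor y<x$.

A basic round turns $d(Z,X)\gets\pr{plus}(s(Z),X,X)$ into the single rule
$d(Z,s(X))\gets d(Z,X)$, which is satisfied by $\pr{false}$. So $<$ is irreflexive,
and hence a linear order. Thus the negations of $x=y$ and $x<y$ are positive on $N$,
and addition is cancellative. Also, $0$ is the least element, and $i<s(m)$ iff
$i\le m$.

For the bounded quantifier, let $q$ express $\varphi$, and consider
\[
  \pr{all}(0,\bar Z).\qquad \pr{all}(s(I),\bar Z)\gets\pr{all}(I,\bar Z),q(I,\bar Z).
\]
We omit the parameters $\bar Z$. If $\varphi(i)$ holds for all $i<n$, positive
induction on $m$ gives $n<m\lor\pr{all}(m)$, and so $\pr{all}(n)$. Conversely, assume
$\pr{all}(n)$. By the completion, $\pr{all}(s(m))$ implies $\pr{all}(m)$ and
$\varphi(m)$. Positive induction on $j$ gives
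\[
  n<j\ \lor\ \exists m{\in}N\,(j+m=n\land\pr{all}(m)).
\]
So $\pr{all}(m)$ holds for all $m\le n$, and $\varphi(i)$ for all $i<n$. It follows
that bounded formulae of arithmetic, and therefore $\Sigma_1$ formulae, are positive.
Hence $N\models\IS$.

2. Consider the property of $m$: some coded set of $m$ numbers below $n$ has only
elements satisfying $\varphi$. It is positive, true for $0$ and false for $n+1$. By
positive induction it is true for some $m$ and false for $m+1$. A witness for this
$m$ is the required set, as otherwise an element could be added to it.

3. Use positive induction on $m$ for
\[
  n<m\ \lor\ \exists e\;\forall i{<}m\;\exists x\,\bigl(\pr{at}(i,e,x)\land\varphi(n-m+i,x)\bigr).
\]
The inductive step replaces $e$ by $[x|e]$, where $\varphi(n-m-1,x)$.
\end{proof}

\subsection{Completing the proof}
\label{sec:finish}

Elements of an adequate structure need not be finite terms, even in the sense of
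$N$. So we cannot code them one by one. Instead we code the equations between them
that a proof uses.

\paragraph{Proof trees over tables.}
An \emph{instance} of a rule over a table $\Gamma$ assigns a node $|t|$ to each term
$t$ occurring in the rule, subterms included. It is required that
$|f(t_1,\ldots,t_m)|=f(|t_1|,\ldots,|t_m|)$ is always an equation of $\Gamma$. Proof
trees over $\Gamma$ are built from such instances of the rules of $P$. In what
follows, tables and proof trees are coded in $N$, and may be of nonstandard size.

An element $e$ of $\MM$ \emph{realizes} $\Gamma$ if $e_i$ exists for each node $c_i$,
and the equations of $\Gamma$ hold in $\MM$ when each $c_i$ is given the value $e_i$.
By Lemma~\ref{le:arith}(1) this is a positive property. A realization maps instances
over $\Gamma$ to instances in $\MM$. So positive induction over the vertices of a
proof tree gives:
\begin{equation}\label{eq:real}
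\text{if $e$ realizes $\Gamma$, then each atom with a proof tree over $\Gamma$ is true under $e$.}
\end{equation}

\begin{lemma}\label{le:table}
Let $C$ be a rule over the predicates of $P$, and let a valuation $\sigma$ in an
adequate structure make its body true. Then there are a table $\Gamma$, a realization
giving distinct values to distinct nodes, and an instance of $C$ over $\Gamma$, such
that each $|t|$ has the value $t\sigma$ and the body atoms have proof trees over
$\Gamma$.
\end{lemma}

\begin{proof}
For a predicate $p$ of $P$, let $\varphi_p(\bar x)$ say: there are a table, a
realization of it, and a proof tree over it of a $p$-atom whose arguments have the
values $\bar x$. This property is positive. We first prove the conclusion under the
assumption that $\varphi_p(\bar t\sigma)$ holds for each body atom $p(\bar t)$ of $C$.

Form a table with a node for each term $t$ of $C$, and with the obvious equation for
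each non-variable $t$. Give this node the value $t\sigma$. Take the disjoint union of
this table and the tables witnessing the assumption. By Lemma~\ref{le:arith}(3) the
given values form a realization $e$ of the union. The relation $e_i=e_j$ is positive,
so by Lemma~\ref{le:arith}(2) it is coded in $N$. Let $\Gamma$ be the quotient of the
union by this relation. By Lemma~\ref{le:arith}(3) again, the values of the classes
form a realization of $\Gamma$, and they are distinct. The witnessing proof trees map
to proof trees over $\Gamma$. Their roots are the body atoms of the instance of $C$,
because the corresponding arguments have equal values. This gives the conclusion.

Apply this with a rule of $P$ as $C$. Joining the trees of the body atoms gives a
tree for the head. So the formulae $\varphi_p$ satisfy the rules of $P$ in all
adequate structures. By Lemmas~\ref{le:model} and~\ref{le:ind}, $p(\bar x)$ implies
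$\varphi_p(\bar x)$. Thus the assumption holds whenever the body is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The implications from left to right hold for arbitrary rounds, by
Proposition~\ref{pr:sound}. We prove the converses, with basic rounds only.

1. Let $\IS$ prove $\Val_k(P,C)$. By Lemma~\ref{le:model} it suffices to show that
$C$ holds in each adequate $\MM$. Let $\sigma$ make the body true. Take $\Gamma$, its
realization $e$ and the instance of $C$ from Lemma~\ref{le:table}. Distinct nodes
have distinct values and $\MM\models{}$CET, so $\Gamma$ is a term graph. A cycle of
length at most $k$ would contradict an axiom $X\ne t$, so the girth exceeds $k$.

The equations of $\Gamma$ hold in $\HU_\Gamma$. Thus our instance and the proof trees
of its body atoms are also an instance and proof trees over $\HU_\Gamma$. As
$N\models\Val_k(P,C)$, the head has a proof tree $\tau$ over $\HU_\Gamma$, coded in
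$N$.

Collect the values of all terms in the rule instances of $\tau$, with their subterms.
For each collected element $f(t_1,\ldots,t_m)$ that is not a node, add to $\Gamma$ a
new node, with the equation linking it to the nodes of $t_1,\ldots,t_m$. Add them in
order of size. Then $\tau$ becomes a proof tree over the enlarged table. Each new
equation defines a new node in terms of earlier ones. So positive induction, with
Lemma~\ref{le:arith}(3) in the inductive step, extends $e$ to a realization of the
enlarged table. By (\ref{eq:real}) the head of $C$ is true under $\sigma$.

2. With T5, $\pr{false}\gets\pr{sub}(X,X)$ is a law: take
$G'=\pr{sub}(X,X),\pr{false}$ and delete the rules for both $l$ and $r$. Proceed as
in part~1. For a path $c_{i_0},\ldots,c_{i_m}$ in $\Gamma$, coded in $N$, positive
induction gives $\pr{sub}(e_{i_j},e_{i_0})$ for $1\le j\le m$. Hence, in the sense of
$N$, the graph $\Gamma$ has no cycles at all.

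Now reason in $N$. Repeatedly replacing nodes by the right sides of their equations
terminates, and defines a homomorphism $\HU_\Gamma\to\HU$. Evaluation of terms, with
the constants that are neither nodes nor in $\Sigma$ sent to the value of $0$, is a
homomorphism $\HU\to\HU_\Gamma$. Their composition is the identity on $\HU_\Gamma$.
Homomorphisms preserve proof trees. So $\Val(P,C)$ provides the tree $\tau$, and we
conclude as in part~1.

3. By part~1 it suffices to derive $\Val_0(P,C)$ from $\Val(P,C)$ in $\IS$. Take a
term graph $\Gamma$, an instance of $C$ over $\HU_\Gamma$, and proof trees of its body
atoms. Let $T\subseteq\HU_\Gamma$ consist of the values of ground terms over
$\Sigma$. The operations are injective and have disjoint ranges. So $T$ is isomorphic
to the algebra of these terms, and $f(\bar a)\in T$ implies that the elements
$\bar a$ are in $T$.

Traverse the proof trees depth first, in the order given by well-modedness. By
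$\Sigma_1$-induction along the traversal, the inputs of each atom are in $T$ when it is
entered, and its outputs are in $T$ when it is left. So all variables in the trees,
and in the body of $C$, have values in $T$. The trees are therefore copies of proof
trees over $\HU$. Assign distinct constants outside $\Sigma$ to the variables
occurring only in the head of $C$. By $\Val(P,C)$ the head has a proof tree over
$\HU$. Map it to $\HU_\Gamma$ by a homomorphism which sends these constants to the
original values of their variables.
\end{proof}

\section{Conclusions}
\label{sec:concl}

\paragraph{The proof method.}
For well-moded programs and rules with well-moded bodies, steps T1--T4 prove the same
properties of least Herbrand models as primitive recursive arithmetic. With T5 this
holds for all definite programs and rules. The system with T5 is therefore robust.
Suppose that a further step is added, and that $\IS$ proves for each application of
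it that the least Herbrand model is preserved. Then the proof of
Proposition~\ref{pr:sound} still applies to $\HU$, and by Theorem~\ref{th:main}(2) no
new laws arise.

\paragraph{Approximate specifications.}
Drabent's reason for approximate specifications was that consecutive versions of a
program may differ on irrelevant atoms. Theorem~\ref{th:approx} supplies
transformations for this situation, and says exactly how far they reach. It also
gives a second reason. A finite derivation uses the occur-check only to a bounded
depth, so it remains valid for data with sufficiently long cycles. Without T5, an
exact development has to preserve the behaviour of the program on such data. A
specification which leaves ill-typed atoms open removes this obligation.

\paragraph{Final remarks.}
The theorems concern the existence of derivations. They give no strategy for finding
them and no useful bound on their length, and they rely on free introduction of
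recursive auxiliary predicates. In the developments of Theorem~\ref{th:approx} most
of the work lies in the proofs of laws. Only least models are considered. Termination
under a given selection rule, floundering and pruning belong to control, and need
separate arguments such as those of \cite{Dra18}. We leave open the corresponding
characterizations for programs with negation, and for the system without T4.

\end{document}
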